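# An inexact affine covariant composite step method for analytic optimization problems with degenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

AMS MSC 2000: 49M37, 90C55, 65Y20

We construct a composite step method for equality constrained optimization in a separable Hilbert space that needs neither exact steps nor a second order sufficient condition. We assume that the linearized constraints are surjective and that the globalization loop returns points in a compact set. At their accumulation points, the data must be analytic and the Hessian of the Lagrangian must be Fredholm. The iterates then converge R-quadratically to a second order stationary point, which may be non-isolated and degenerate of any order. Asymptotically, an error $\varepsilon$ is reached with tolerances of order $\varepsilon^{1+1/N}$ and boundedly many steps per iteration, for any prescribed $N$. With logarithmically many steps, tolerances $\varepsilon/\mathrm{polylog}(1/\varepsilon)$ suffice. The constants depend on the problem and the run. A lower bound for deterministic methods shows that neither loss of accuracy can be removed. All assumptions are verified for a class of analytic optimal control problems with compact control operator and feasible initial guess.

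**Keywords:** composite step methods, affine covariance, accuracy matching, degenerate solutions, optimization with PDEs

## 1 Introduction

This work is concerned with the speed of composite step methods at degenerate solutions, and with the accuracy to which their steps must be computed. If the constraint is a partial differential equation, every step carries discretization and iteration errors, and the admissible size of these errors determines the cost.

Let $X$ be a separable Hilbert space and $P$ a reflexive Banach space. We study
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1}$$
Throughout, $f:X\to\mathbb R$ and $c:X\to P^*$ are twice continuously Fréchet differentiable and $c'(x)$ is surjective for all $x$. The model case is optimal control, where $x=(y,u)$ and $c(x)=A(y)-Bu$ with invertible $A$ and compact $B$.

Lubkoll, Schiela and Weiser [15] introduced an affine covariant composite step method for (1). Their Theorem 6.3 gives superlinear convergence for Lipschitz smooth data under three hypotheses: the iterates converge, the limit satisfies the second order sufficient condition (SSC), and the steps are exact. They name accuracy matching for inexact steps as a task for further work.

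Without SSC there are two obstacles, both visible for $f(x)=x^{2q}$, $q\ge2$. First, Newton steps with damping factors in $]0,1]$ converge at best linearly. Second, an error $\eta$ in $f'$ can move the minimizer by an amount of order $\eta^{1/(2q-1)}$. Even solving a perturbed problem exactly thus requires $\eta\approx\varepsilon^{2q-1}$ for an error $\varepsilon$.

Our approach is to iterate on a *path* of regularized solutions. The path is stored as a polynomial, composite steps are applied at its interpolation nodes, and the end point of the polynomial is the iterate. For analytic problems with Fredholm Hessian, under a compactness assumption, this overcomes both obstacles. Eventually $\|x_k-x_*\|\le\varepsilon_k$ with $\varepsilon_{k+1}=\varepsilon_k^2$, and a user parameter $N$ selects one of two regimes (Theorem 6.2, Corollary 6.3):

| | steps per iteration | tolerance of the steps |
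|---|---|---|
| $N<\infty$ | bounded | of order $\varepsilon_k^{1+1/N}$ |
| $N=\infty$ | $O(\log(1/\varepsilon_k))$ | $\varepsilon_k/\mathrm{polylog}(1/\varepsilon_k)$ |

The degeneracy affects the constants and the power of the logarithm, but not the power of $\varepsilon_k$. The algorithm needs no information about it. The same bounds hold without analyticity at SSC points with Lipschitz second derivatives. Theorem 7.1 shows that in both rows a loss of the stated type is unavoidable for deterministic methods. For the control problems of Theorem 8.1, started at a feasible point, none of the three hypotheses above is needed. The results are asymptotic: we do not bound the index from which they hold.

We use the notation of [15]. The Riesz isomorphism is $M:X\to X^*$, adjoints are Banach space adjoints, and $c'(x)^-r$ is the minimal norm solution of $c'(x)v=r$. The letter $C$ denotes generic constants.

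We close with related work. The method of [15] was extended to inexact steps in [19] and to manifolds in [20]. Inexact Newton and SQP methods are analyzed in [5, 12, 24], and complexity bounds for a cubic composite step method are given in [7]. For unconstrained cubic regularization, SSC can be weakened to quadratic growth [17, 23]. Tensor methods converge superlinearly under higher order uniform convexity if sufficiently high derivatives are available [8, 22]. Deflation restores quadratic convergence at isolated roots of polynomial systems, again through additional derivatives [14].

Closest to our construction is the power series endgame of Morgan, Sommese and Wampler [16]. The idea of computing a singular end point accurately by interpolating a path in a root of its parameter is theirs. Its sampling and truncation errors are discussed in [4], and the same reparametrization of central paths is studied in [1]. An endgame with proven R-superlinear convergence for polynomial systems of corank one appears in [13]. These works are finite dimensional. Generic regularity of paths goes back to [3]. Our contribution is a convergence theory in function space, for arbitrary finite corank and unknown path exponents, with upper and lower bounds on the tolerances.

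## 2 Regularized problems and their solution paths

Fix an initial guess $x_0$. As in the level functions of [6], we equip $P^*$ and $P$ with the equivalent, mutually dual norms
$$\|r\|:=\|c'(x_0)^-r\|_X,\qquad \|p\|:=\|c'(x_0)^*p\|_{X^*}.$$
They are unchanged if $c$ is replaced by $Tc$ and $p$ by $T^{-*}p$ for an isomorphism $T$. Hence all steps, tests and tolerances below are affine covariant.

Let $Z:=X\times P$ carry the Euclidean product norm, and put $L(z):=f(x)+pc(x)$ for $z=(x,p)$. At a stationary point $z_*$, i.e., a zero of $L'$, we consider two alternative conditions.

**(S)** $f''$ and $c''$ are Lipschitz near $x_*$, and $L_{xx}(z_*)$ is elliptic on $\ker c'(x_*)$.

**(A)** $f$ and $c$ are real analytic near $x_*$, and $L''(z_*):Z\to Z^*$ is Fredholm.

Choose an orthonormal basis $(e_j)$ of $X$. An *anchor* is a point $a=x_0+e$, where $e$ is a finite rational combination of the $e_j$ and $\|e\|\le1$. Given an anchor, an exponent $m\in\{1,2,\dots,\infty\}$ and $\sigma\in[0,1[$, with $\sigma^\infty:=0$, we replace $f$ by
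$$F_\sigma(x):=f(x)+\tfrac12\sigma^m\|x-a\|^2.$$
The optimality system and its derivative are
$$H(z,\sigma):=L'(z)+\begin{pmatrix}\sigma^mM(x-a)\\0\end{pmatrix},\qquad K(z,\sigma):=\begin{pmatrix}L_{xx}(z)+\sigma^mM&c'(x)^*\\c'(x)&0\end{pmatrix}.$$
Curvature and criticality are measured by
$$\lambda(z,\sigma):=\inf\big(\{1\}\cup\{L_{xx}(z)(v,v)+\sigma^m: v\in\ker c'(x),\ \|v\|=1\}\big),$$
$$\chi(z,\sigma):=\|H(z,\sigma)\|+\max\{0,-\lambda(z,\sigma)\}.$$
Thus $\chi(z,0)=0$ expresses the first and second order necessary conditions for (1).

**Lemma 2.1.** *The functions $\lambda$ and $\chi$ are continuous. They are locally Lipschitz in $z$, with a uniform constant, on open sets where $L''$ is bounded and Lipschitz and $c'(\cdot)^-$ is bounded. If $\|K(z,\sigma)^{-1}\|\le\gamma$ with $\gamma\ge1$, then $|\lambda(z,\sigma)|\ge1/\gamma$.*

*Proof.* If $v\in\ker c'(x)$, then $v-c'(\tilde x)^-(c'(\tilde x)-c'(x))v\in\ker c'(\tilde x)$. So each unit vector of one kernel is within $C\|c'(\tilde x)-c'(x)\|$ of a unit vector of the other. This gives the first two claims.

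Let $R$ be the self-adjoint operator on $\ker c'(x)$ representing $L_{xx}+\sigma^mM$. For $w\in\ker c'(x)$, the solution of $K(v,p')=(Mw,0)$ satisfies $Rv=w$ and $\|v\|\le\gamma\|w\|$. Hence the spectrum of $R$ avoids $]-1/\gamma,1/\gamma[$. Finally, $\lambda$ equals $1$ or belongs to this spectrum. □

**Definition 2.2.** Let $\Omega\subset Z$ be a compact set of stationary points. The pair $(a,m)$ is *regular* for $\Omega$ if there are a neighborhood $\mathcal U$ of $\Omega$, numbers $\bar s\in]0,1[$ and $\kappa\ge1$, and finitely many *paths*
$$\varphi_i(\sigma)=\sum_j\varphi_{ij}\sigma^j\in Z,\qquad \sum_j\|\varphi_{ij}\|(2\bar s)^j<\infty,$$
such that the following holds for $0<\sigma\le\bar s$.

- (R1) Within a fixed distance of $\varphi_i([0,\bar s])$, $L''$ is bounded and Lipschitz and $c'(\cdot)^-$ is bounded.
- (R2) $H(\varphi_i(\sigma),\sigma)=0$ and $\|K(\varphi_i(\sigma),\sigma)^{-1}\|\le\sigma^{-\kappa}$.
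- (R3) If $z\in\mathcal U$ and $\|H(z,\sigma)\|\le\sigma^\kappa$, then $\|z-\varphi_i(\sigma)\|\le\sigma^{-\kappa}\|H(z,\sigma)\|$ for some $i$.

**Tools.** We call globally subanalytic sets and maps *definable*, and use the following facts from [9, 10].

- (T1) Analytic maps between Euclidean spaces, restricted to compact cubes, are definable. Definability is preserved by first order formulas.
- (T2) A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable null set in $\mathbb R^d$ is nowhere dense.
- (T3) Suppose a bounded definable set of pairs $(t,\xi)$ has finite fibers over small $t>0$. Then over some interval $]0,\tau[$ it is a finite union of graphs of convergent power series in $t^{1/m}$, for some integer $m$. In particular, a positive definable function is bounded below by a power of $t$ for small $t>0$.

We also use the analytic Fredholm theorem [11, Sec. XI.8]. If a convergent power series of operators is Fredholm at $\sigma=0$ and invertible for small $\sigma>0$, then its inverse has at most a pole at $0$.

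**Proposition 2.3.** *Let $\Omega$ be a compact set of stationary points that all satisfy (S), or all satisfy (A). Then a regular pair exists.*

*Proof.* Under (S), $L''$ is invertible on $\Omega$. So $\Omega$ is finite, and $\|z-z_*\|\le C\|L'(z)\|$ near each $z_*\in\Omega$. Take any anchor, $m=\infty$, $\kappa=1$, a small $\bar s$, and the points of $\Omega$ as constant paths. From now on assume (A).

*Step 1: reduction to finite dimension.* For $E=\operatorname{span}\{e_1,\dots,e_d\}$ define
$$\Phi(z,t,v):=L'(z)+\big(M(t(x-x_0)-v),\,0\big),\qquad (z,t,v)\in Z\times\mathbb R\times E.$$
For $a=x_0+e$ with $e\in E$ we have $H(z,\sigma)=\Phi(z,\sigma^m,\sigma^me)$.

Let $z_*\in\Omega$. The symmetric Fredholm operator $L''(z_*)$ has index zero. The range of $\partial_{(z,v)}\Phi(z_*,0,0)$ is closed, and its annihilator is
$$\{(w,p')\in\ker L''(z_*): w\perp E\}.$$
These finite dimensional spaces decrease with $d$. Their intersection is trivial because $c'(x_*)^*$ is injective. So $\partial_{(z,v)}\Phi(z_*,0,0)$ is surjective for large $d$. Since surjectivity is an open condition, one $d$ serves all of $\Omega$.

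By the analytic implicit function theorem, $\Phi^{-1}(0)$ is an analytic manifold of dimension $d+1$ near $(z_*,0,0)$. Take a chart $\xi\mapsto(z(\xi),t(\xi),v(\xi))$ centered there and analytic near a closed cube. Choose the cube so small that, on its image, $\Phi$ is analytic, $\Phi'$ is surjective and $\Phi_z$ is Fredholm of index zero. By Ljusternik's theorem with parameter $t$, for every $(z,t,v)$ near $(z_*,0,0)$ there is $\xi$ in the cube with
$$t(\xi)=t,\qquad \|z-z(\xi)\|+\|v-v(\xi)\|\le C\|\Phi(z,t,v)\|. \tag{2}$$
Cover $\Omega$ by finitely many such neighborhoods. Let $Q\subset\mathbb R^{d+1}$ be the union of the corresponding cubes, translated to be disjoint. Then (2) holds with some $\xi\in Q$ for all $z$ in a neighborhood $\mathcal U$ of $\Omega$ and all small $(t,v)$.

*Step 2: the anchor.* The set $D$ of critical values of $G:=(t,v):Q\to\mathbb R\times E$ is compact and definable. By Sard's theorem it is a null set, and hence so is $\{(t,e):t>0,\ (t,te)\in D\}$.

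Call $e\in E$ bad if $(t,te)\in D$ for arbitrarily small $t>0$. By (T2), this then holds on a whole interval $]0,\tau[$. By Fubini's theorem the bad vectors form a null set. This set is definable and therefore nowhere dense. We fix an anchor $a=x_0+e$ with $e\in E$ not bad.

*Step 3: the paths.* For small $t>0$ the fiber $G^{-1}(t,te)$ is compact and discrete, hence finite. By (T3), for $t=\sigma^m$ with suitable $m$, it consists of points $\xi_i(\sigma)$ given by convergent power series in $\sigma$. Put $\varphi_i(\sigma):=z(\xi_i(\sigma))$. These paths are analytic at $0$ and solve $H=0$. Property (R1) follows from compactness of $z(Q)$.

Suppose $K(\varphi_i(\sigma),\sigma)\delta z=0$ for a small $\sigma>0$. Then $(\delta z,0,0)$ is tangent to $\Phi^{-1}(0)$, so it is the image under the chart derivative of some $\delta\xi\in\ker G'(\xi_i(\sigma))=\{0\}$. Thus $K$ is injective and, having index zero, invertible. The analytic Fredholm theorem gives an integer $\kappa_1\ge1$ with $\|K(\varphi_i(\sigma),\sigma)^{-1}\|\le\sigma^{-\kappa_1}$ for small $\sigma$.

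*Step 4: approximate solutions.* The function
$$\sigma\mapsto\min\Big(\{1\}\cup\big\{\|v(\xi)-\sigma^me\|:\ \xi\in Q,\ t(\xi)=\sigma^m,\ |\xi-\xi_i(\sigma)|\ge\sigma^{\kappa_1+1}\ \forall i\big\}\Big)$$
is definable, and positive by compactness. So it is at least $\sigma^{\kappa_2}$ for some $\kappa_2$ and small $\sigma$. Set $\kappa:=\max\{\kappa_1,\kappa_2\}+1$.

Let $z\in\mathcal U$ and $\|H(z,\sigma)\|\le\sigma^\kappa$. The point $\xi$ from (2) satisfies $\|v(\xi)-\sigma^me\|\le C\sigma^\kappa<\sigma^{\kappa_2}$. Hence $|\xi-\xi_i(\sigma)|<\sigma^{\kappa_1+1}$ for some $i$, and $u:=\|z-\varphi_i(\sigma)\|\le C\sigma^{\kappa_1+1}$. Taylor expansion at $\varphi_i(\sigma)$ yields
$$u\le\sigma^{-\kappa_1}\big(\|H(z,\sigma)\|+Cu^2\big)\le\sigma^{-\kappa_1}\|H(z,\sigma)\|+C\sigma u.$$
For small $\bar s$ we obtain (R2) and (R3). □

## 3 Inexact composite steps and their consistency

### 3.1 Accuracy matching and computation of steps

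The user fixes $N\in\{1,2,\dots,\infty\}$. The algorithm maintains an integer *level* $\ell\ge2$, which stands in for all unknown constants, and a *target accuracy* $\varepsilon=2^{-b}$ with an integer $b\ge\ell$. These determine
$$n:=\ell\min\{N,b\},\qquad s:=\frac{\varepsilon^{1/n}}{\ell},\qquad \underline s:=\frac{s}{4n^2},\qquad \eta:=\underline s^{\,\ell}\,\varepsilon. \tag{3}$$
For fixed $\ell$, the length $s$ is non-increasing in $b$. The Chebyshev nodes of $[0,s]$ are
$$\sigma_i:=s\sin^2\frac{(2i-1)\pi}{4n}\in[\underline s,s],\qquad i=1,\dots,n.$$

Given a linearization point $(z,\sigma)$, a *correction* for $w\in Z$ is any $\delta\in Z$ with
$$\|K(z,\sigma)\delta+H(w,\sigma)\|\le\eta(1+\|\delta\|). \tag{4}$$
We demand (4) only if $K(z,\sigma)$ and its inverse have norm at most $\varepsilon/\eta$. Otherwise the linear solver may return anything. Condition (4) permits truncated iterations and discretization errors. It also holds if $K$ and $H$ are perturbed by at most $\eta$ and the perturbed system is solved.

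A *composite step* at $(z,\sigma)$ returns $z+\delta z+\overline{\delta z}$, where $\delta z$ is a correction for $z$ and $\overline{\delta z}$ is a correction for $z+\delta z$. Both use the same operator $K(z,\sigma)$.

For exact corrections, the primal part of $\delta z$ is the sum of a full normal and a full tangential step. The normal component of $\overline{\delta z}$ is then the simplified normal step of [15]. Under (4), neither tangency nor orthogonality has to hold exactly.

### 3.2 Consistency

Fix a regular pair and one of its paths $\varphi$. In this subsection, constants and the meaning of "large $\ell$" depend only on the data in Definition 2.2, and not on $b$.

**Lemma 3.1.** *Let $\ell$ be large, $\sigma\in[\underline s,s]$ and $\|z-\varphi(\sigma)\|\le\varepsilon^{1/2}$. Then a composite step at $(z,\sigma)$ returns a point within $\underline s\,\varepsilon$ of $\varphi(\sigma)$.*

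*Proof.* From $\ell\le n\le b^2$ and $\ell\le b$ we get $\varepsilon^{1/\ell}/(4b^5)\le\underline s\le1/\ell$. For large $\ell$, and hence large $b$, this implies
$$d:=\varepsilon^{1/2}\le\underline s^{\,2\kappa+2}. \tag{5}$$
Put $\zeta:=\varphi(\sigma)$, $\gamma:=\underline s^{-\kappa}$ and $K:=K(z,\sigma)$. By (5), $\gamma d$ is arbitrarily small for large $\ell$. So (R1) and (R2) give $\|K\|\le C$ and $\|K^{-1}\|\le2\gamma$. Both bounds are below $\underline s^{-\ell}=\varepsilon/\eta$, so (4) applies.

Let $\|w-\zeta\|\le d$ and $\Delta:=-K^{-1}H(w,\sigma)$. Then
$$\|w+\Delta-\zeta\|=\Big\|K^{-1}\int_0^1\big(K-K(\zeta+\theta(w-\zeta),\sigma)\big)(w-\zeta)\,d\theta\Big\|\le C\gamma d\,\|w-\zeta\|.$$
In particular $\|\Delta\|\le1$. A correction $\delta$ for $w$ satisfies $\|\delta-\Delta\|\le2\gamma\eta(2+\|\delta-\Delta\|)$, hence $\|\delta-\Delta\|\le8\gamma\eta$. Therefore
$$\|w+\delta-\zeta\|\le C\gamma d\,\|w-\zeta\|+8\gamma\eta .$$
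Since $C\gamma d\le1/2$ and $8\gamma\eta\le d/2$, this estimate can be applied twice. By (3) and (5), the final error is at most
$$C^2\gamma^2d^3+12\gamma\eta\le(C^2+12)\,\underline s^{\,2}\varepsilon\le\underline s\,\varepsilon.\qquad\square$$

**Lemma 3.2.** *Let $\ell$ be large, and let $\pi$ be a $Z$-valued polynomial of degree less than $n$ with $\|\pi(\sigma_i)-\varphi(\sigma_i)\|\le\underline s\,\varepsilon$ for all $i$. Then*
$$\max_{0\le\sigma\le s}\|\pi(\sigma)-\varphi(\sigma)\|\le\varepsilon/\ell. \tag{6}$$

*Proof.* The Lebesgue constant of the Chebyshev nodes is at most $1+\frac2\pi\ln n\le n$. The power series of $\varphi$ gives $\|\varphi^{(n)}\|/n!\le C\bar s^{-n}$ on $[0,\bar s]$. We apply the interpolation error formula after testing with linear functionals. It bounds the left hand side of (6) by
$$n\underline s\,\varepsilon+C(s/\bar s)^n\le\frac{\varepsilon}{4\ell}+C\varepsilon(\ell\bar s)^{-n}.$$
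Since $n\ge\ell$, this is at most $\varepsilon/\ell$ for large $\ell$. □

## 4 The globalization scheme

Tests are evaluated inexactly, too. An inequality is *verified with accuracy $\theta$* if the difference of its sides, computed with error at most $\theta$, has the right sign with margin $\theta$. A verified inequality is true. An inequality that holds with margin $2\theta$ is always verified.

### 4.1 The outer loop

A regular pair is not known in advance. We therefore fix a sequence $(a_\ell,m_\ell)_{\ell\ge2}$ in which each of the countably many pairs occurs infinitely often. Level $\ell$ uses the pair $(a_\ell,m_\ell)$.

---

**Algorithm 1** Outer loop

Set $\ell:=2$ and $\varepsilon:=1/4$.

1. *Restart.* With the parameters (3), call an inner loop that returns a *restart point* $w_\ell\in Z$ with $\chi(w_\ell,s)\le\eta$. Starting from $w_\ell$, lower $\sigma$ from $s$ to $\sigma_1$ by decrements of at most $\varepsilon$, visiting all nodes. Take one composite step after each decrement. Let $\pi$ interpolate the results at the nodes, and output $(\pi(0),\varepsilon)$.
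2. *Trial.* Choose a power of two $\varepsilon_+\in[\varepsilon^2,\varepsilon/2]$, with parameters $n_+,s_+,\eta_+$ and nodes $\sigma_i^+$. For each $i$, take one composite step at $(\pi(\sigma_i^+),\sigma_i^+)$ with these parameters. Let $\pi_+$ interpolate the results.
3. *Test.* Try to verify, with accuracy $\eta_+$,
$$\|\pi_+(0)-\pi(0)\|\le\varepsilon/2,\qquad \chi(\pi_+(0),0)\le\varepsilon_+. \tag{7}$$
On success, set $(\pi,\varepsilon):=(\pi_+,\varepsilon_+)$, output $(\pi(0),\varepsilon)$ and go to 2. Otherwise set $\ell:=\ell+1$, $\varepsilon:=\varepsilon/2$ and go to 1.

---

The outputs are denoted by $(z_k,\varepsilon_k)$, $k\ge1$. The condition $b\ge\ell$ is maintained throughout. The steps of a trial are independent of each other.

### 4.2 An inner loop

Any procedure that returns a restart point may be used. We give one that provably terminates. It combines the damped steps of [15] with a merit function, in the manner of [2], and with the familiar safeguard of falling back on a feasible point.

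Write $F:=F_s$ and $\Psi_r:=F+r^{-1/2}\|c\|$. Let $p_x:=-(c'(x)^-)^*F'(x)$ be the least squares multiplier, so that $F'(x)+p_xc'(x)$ vanishes on $\ker c'(x)^\perp$. The quadratic model is
$$q_x(v):=F'(x)v+\tfrac12\big(F''(x)+p_xc''(x)\big)(v,v).$$
For a radius $r$, let $\delta n:=-\nu c'(x)^-c(x)$, where $\nu\in]0,1]$ is maximal subject to $\|\delta n\|\le r$. Let $\delta t$ minimize $q_x(\delta n+\delta t)$ over $\{\delta t\in\ker c'(x):\|\delta t\|\le r\}$, up to an error $r^3$ in the value. Put
$$\delta x:=\delta n+\delta t,\qquad \delta s:=-c'(x)^-\big(c(x+\delta x)-c(x)-c'(x)\delta x\big).$$

---

**Algorithm 2** Inner loop (all verifications with accuracy $r^3$)

Start from any $x$, for instance the latest iterate, with $r:=1/2$.

1. Unless $\|c(x)\|\le1$ and $\Psi_r(x)\le\Psi_r(x_0)$ are verified, set $x:=x_0$.
2. Compute $p$ within $r^3$ of $p_x$. If $\chi((x,p),s)\le\eta$ is verified, return $(x,p)$.
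3. Compute $x_+$ within $r^3$ of $x+\delta x+\delta s$. If $\|c(x_+)\|\le1$ and $\Psi_r(x_+)\le\Psi_r(x)-r^{9/4}$ are verified, set $x:=x_+$ and go to 2. Otherwise halve $r$ and go to 1.

---

## 5 Finite termination of inner loops

We impose the following condition.

**(G)** $c(x_0)=0$, and the set $\mathcal L:=\{x: f(x)\le f(x_0)+1,\ \|c(x)\|\le1\}$ is bounded. Moreover, $c'(\cdot)^-$ is bounded on $\mathcal L$, and $f''$, $c''$ are Lipschitz on bounded sets.

**Theorem 5.1.** *Under (G), Algorithm 2 returns after finitely many steps, with $x\in\mathcal L$.*

*Proof.* In step 2 we always have $\|c(x)\|\le1$ and
$$f(x)\le\Psi_r(x)\le F(x_0)\le f(x_0)+1 .$$
So $x\in\mathcal L$. Since $f$ is bounded on $\mathcal L$, we get $\|c(x)\|\le Cr^{1/2}$, and only finitely many steps are accepted for each $r$. It remains to show that step 3 accepts whenever $r$ is small.

We have $\|\delta x\|\le2r$ and $\|\delta s\|\le Cr^2$. Taylor expansion gives
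$$c(x_+)=c(x)+c'(x)\delta x+O(r^3)=(1-\nu)c(x)+O(r^3).$$
Now expand $F+p_xc$ to second order, using that its derivative at $x$ annihilates $\delta s$. Subtracting $p_x(c(x_+)-c(x))$ yields $F(x_+)-F(x)=q_x(\delta x)+O(r^3)$.

If step 2 does not return and $r$ is small, then $\chi((x,p_x),s)>3\eta/4$ and $\|c(x)\|\le\eta/4$. Hence the restriction of $F'(x)$ to $\ker c'(x)$ has norm above $\eta/4$, or $\lambda((x,p_x),s)<-\eta/4$. In either case, for small $r$, there is a unit vector $v\in\ker c'(x)$ with $q_x(rv)\le-\eta r^2/8$. Since $q_x(\delta n+rv)\le q_x(rv)+C\nu\|c(x)\|$, we conclude
$$\Psi_r(x_+)-\Psi_r(x)\le-\tfrac18\eta r^2+(C-r^{-1/2})\,\nu\|c(x)\|+Cr^{5/2}.$$
For small $r$ this is at most $-r^{9/4}-2r^3$, and also $\|c(x_+)\|\le1-2r^3$. Both tests are verified. □

## 6 Transition to fast local convergence

The main point is that the level stops growing once it is large and carries a regular pair.

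**Lemma 6.1.** *Let $(a,m)$ be regular for $\Omega$. If $\ell$ is large, $(a_\ell,m_\ell)=(a,m)$ and $w_\ell\in\mathcal U$, then every trial on level $\ell$ is accepted.*

*Proof.* At the restart we have $\eta\le s^\ell\le s^\kappa$. By (R3) there is a path $\varphi$ with
$$\|w_\ell-\varphi(s)\|\le s^{-\kappa}\eta\le\underline s\,\varepsilon.$$
Lemma 2.1 gives $\lambda(\varphi(s),s)\ge-\eta-Cs^{-\kappa}\eta>-s^\kappa$. By the same lemma and (R2), $|\lambda(\varphi(\sigma),\sigma)|\ge\sigma^\kappa$ on $]0,s]$. So $\lambda$ is positive at $\sigma=s$ and, by continuity, on all of $]0,s]$. Letting $\sigma\to0$, we obtain
$$\chi(\varphi(0),0)=0. \tag{8}$$

During the continuation, a decrement of $\sigma$ raises the distance to $\varphi(\sigma)$ from at most $\underline s\,\varepsilon$ to at most $C\varepsilon\le\varepsilon^{1/2}$. By Lemma 3.1, the following step restores the bound $\underline s\,\varepsilon$. Lemma 3.2 then shows that the restart produces a polynomial satisfying (6).

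Now suppose that (6) holds before a trial. Since $s_+\le s$ and $\varepsilon/\ell\le\varepsilon_+^{1/2}$, Lemma 3.1 applies at every new node. By Lemma 3.2, $\pi_+$ satisfies (6) with $\varepsilon_+$ and $s_+$, for the same path. With (8) and Lemma 2.1 we get
$$\|\pi_+(0)-\pi(0)\|\le2\varepsilon/\ell,\qquad \chi(\pi_+(0),0)\le C\varepsilon_+/\ell .$$
As $\eta_+\le\varepsilon_+/\ell$, both inequalities in (7) hold with margin $2\eta_+$. The claim follows by induction. □

**Theorem 6.2.** *Consider a run of Algorithm 1 in which every inner loop returns and the primal parts of the restart points form a relatively compact set. Then all accumulation points of the sequence $(w_\ell)$ are stationary. Assume that they all satisfy (A), or that they all satisfy (S).*

*Then the level is eventually equal to a constant $\ell$. The iterates converge to a point $z_*$ that satisfies the first and second order necessary conditions for (1), and for all large $k$*
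$$\|z_k-z_*\|\le\varepsilon_k. \tag{9}$$
*With $N_k:=\min\{N,\log_2(1/\varepsilon_k)\}$, the iterate $z_k$ is then obtained by $\ell N_k$ composite steps and one test, all with tolerance*
$$\eta_k=\varepsilon_k^{1+1/N_k}\,(4\ell^3N_k^2)^{-\ell}. \tag{10}$$

*Proof.* Suppose there are infinitely many restarts. Since $s\le1/\ell$, $\eta\to0$, and the anchors and primal parts are bounded, we have $L'(w_\ell)\to0$. So accumulation points are stationary.

Write $w_\ell=(\hat x_\ell,\hat p_\ell)$ and consider a subsequence with $\hat x_\ell\to\hat x$. The operators $c'(x)^*$ are uniformly bounded below near $\hat x$, and $c'(\hat x_\ell)^*\hat p_\ell\to-f'(\hat x)$. Hence $\hat p_\ell$ is bounded, $c'(\hat x)^*\hat p_\ell$ converges, and so does $\hat p_\ell$. Thus $(w_\ell)$ is relatively compact in $Z$. Its set $\Omega$ of accumulation points is compact, and $\operatorname{dist}(w_\ell,\Omega)\to0$.

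Proposition 2.3 provides a regular pair for $\Omega$. This pair is used on arbitrarily large levels, and $w_\ell\in\mathcal U$ for large $\ell$. By Lemma 6.1 one of these levels is never left, which is a contradiction.

So from some index on, every trial is accepted. Then (7) gives $\|z_{k+1}-z_k\|\le\varepsilon_k/2$, where $\varepsilon_{k+1}\le\varepsilon_k/2$. Summation yields convergence and (9). The second test in (7) and continuity give $\chi(z_*,0)=0$. The step count and (10) are read off from (3). □

**Corollary 6.3.** *Under the assumptions of Theorem 6.2 the following holds, with constants that depend on the problem and the run.*

*i) If $N<\infty$ and $\varepsilon_+=\varepsilon^2$, the convergence is R-quadratic. An error $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ composite steps in total, and $\eta_k\ge\varepsilon_k^{1+1/N}/C$.*

*ii) If $N=\infty$ and $\varepsilon_+=\varepsilon^2$, the convergence is R-quadratic. An error $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ composite steps in total, and $\eta_k\ge\varepsilon_k/(C\log^{2\ell}(1/\varepsilon_k))$.*

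*iii) Suppose that a correction or test with tolerance $\eta$ and norm bound $\Gamma=\varepsilon/\eta$ costs $O(\Gamma^{\omega'}\eta^{-\omega})$ operations, where $\omega>0$ and $\omega'\ge0$. If $N=\infty$ and $\varepsilon_+=\varepsilon/2$, an error $\varepsilon$ is reached at total cost $O(\varepsilon^{-\omega}\log^{C}(1/\varepsilon))$.*

*Proof.* The work up to the last restart is finite. Afterwards $\log_2(1/\varepsilon_k)$ doubles in each iteration in i) and ii), and grows by one in iii). For $N=\infty$ we have $\varepsilon_k^{1/N_k}=1/2$. Insert this into Theorem 6.2 and sum over $k$. □

In the cost model of iii), a degenerate optimization problem is, up to logarithmic factors, no more expensive than one well conditioned linear system solved to the same accuracy.

**Remark 6.4.** The rate in [15, Thm. 6.3] is a Q-rate for exact steps, while ours is an R-rate. With absolute tolerances a Q-rate cannot be expected, since an iterate may hit $z_*$ by accident and leave it again. In (S), Lipschitz continuity of $f''$ and $c''$ takes the place of the directional conditions (27)–(29) of [15].

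## 7 Limits of accuracy matching

We show that the losses in Corollary 6.3 occur for every deterministic method, already for $X=\mathbb R$ without constraints. Category arguments of the kind used here are known from the asymptotic setting of information-based complexity [21, Ch. 10].

Let $\mathcal B$ be the set of holomorphic functions $h$ on the strip $|\operatorname{Im}x|<1$ that are real on $\mathbb R$ and satisfy $\|h\|_\infty\le1/4$. For an integer $q\ge2$ put
$$f_h(x):=(x+h(x))^{2q}.$$
Cauchy's estimates give $|h'|\le1/4$ and $|h''|\le1/2$ on $\mathbb R$. So $f_h$ is coercive and has a single stationary point $x_h$, which depends continuously on $h$.

A *method* makes queries $(\xi_i,\theta_i)$, $i=1,2,\dots$, with tolerances $\theta_i>0$. The answer $\alpha_i\in\mathbb R^3$ approximates $(f_h,f_h',f_h'')(\xi_i)$ with error at most $\theta_i$ in each component. Between queries the method may output pairs $(x_k,\varepsilon_k)$ with $0<\varepsilon_k<1$. Queries and outputs are arbitrary functions of the earlier answers.

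A *run* is a pair $(h,\alpha)$ with admissible answers. The method is *reliable* if every run has infinitely many outputs, with $\varepsilon_k\to0$ and $|x_k-x_h|\le\varepsilon_k$ for large $k$. By Theorems 5.1 and 6.2, Algorithms 1 and 2 form a reliable method.

Among the queries before output $k$, let $\underline\theta_k$ be the smallest tolerance, and let $J_k$ count those with tolerance below $\varepsilon_k^{2/3}$.

**Theorem 7.1.** *For every $q\ge2$, every reliable method has a run with both of the following properties.*

*i) For each $\beta<2q-3$, infinitely many $k$ satisfy $\underline\theta_k<\varepsilon_k/\log^\beta(1/\varepsilon_k)$.*

*ii) For each integer $J\ge1$, infinitely many $k$ satisfy $J_k>J$ or $\underline\theta_k<\varepsilon_k^{1+(2q-3)/(13J)}$.*

*Proof.* Give $\mathbb R^3$ the discrete metric, so that $\mathcal B\times(\mathbb R^3)^{\mathbb N}$ is a complete metric space. Let $\mathcal S_0$ be the set of runs in which $\|h\|_\infty<1/4$, all errors are strictly below their tolerances, and all but finitely many answers are exact. Its closure $\mathcal S$ is nonempty and complete, and consists of runs.

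For rational $\beta<2q-3$ and integers $J\ge1$, consider the conditions
$$\text{(a)}\ \ \underline\theta_k\ge\varepsilon_k/\log^\beta(1/\varepsilon_k),\qquad\qquad \text{(b)}\ \ J_k\le J\ \text{ and }\ \underline\theta_k\ge\varepsilon_k^{1+(2q-3)/(13J)}.$$
Fix one of these conditions and an index $k_0$. Let $\mathcal T\subset\mathcal S$ consist of the runs in which this condition and $|x_k-x_h|\le\varepsilon_k$ hold for all $k\ge k_0$. Each output depends on finitely many answers, so $\mathcal T$ is closed.

It suffices to show that $\mathcal T$ has empty interior. Baire's theorem then gives a run outside these countably many sets, and by reliability this run satisfies i) and ii).

Suppose the interior is nonempty. Then it contains a run $(h,\alpha)\in\mathcal S_0$. Choose $i_0$ such that the answers after $i_0$ are exact, and such that $\mathcal T$ contains every run $(\tilde h,\tilde\alpha)\in\mathcal S$ with $\tilde h$ close to $h$ and the same first $i_0$ answers. For large $k$ put $\mu:=3\varepsilon_k$ and
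$$\tilde h(x):=h(x)-\mu\psi(x-x_h).$$
We will choose $\psi$, depending on $k$, with $\psi(0)=1$ and $\mu\|\psi\|_\infty\to0$. Then $\|\tilde h\|_\infty<1/4$ for large $k$, and
$$x_{\tilde h}-x_h\ge\tfrac45\mu>2\varepsilon_k. \tag{11}$$

Let $W(u)$ be the largest difference between the derivatives of order $0,1,2$ of $f_h$ and $f_{\tilde h}$ at $x_h+u$. With $g_\tau(u):=x_h+u+h(x_h+u)-\tau\mu\psi(u)$, we have
$$(f_h-f_{\tilde h})(x_h+u)=2q\mu\int_0^1\psi(u)\,g_\tau(u)^{2q-1}\,d\tau .$$
Here $|g_\tau'|,|g_\tau''|\le2$ and $|g_\tau(u)|\le2|u|+\mu|\psi(u)|$. Differentiation gives
$$W(u)\le C\mu(1+|u|)^2\sum_{j=0}^2|\psi^{(j)}(u)|\,\big(|u|+\mu|\psi(u)|\big)^{2q-3+j}. \tag{12}$$
Put $u_i:=\xi_i-x_h$. We claim that, for large $k$, one can choose $\psi$ such that
$$W(u_i)<\theta_i\quad\text{for all queries before output }k. \tag{13}$$

*Case (a).* Let $\rho:=(4q+4)/\ln(1/\mu)$ and
$$\psi(u):=\Big(\frac{\sin(u/\rho)}{u/\rho}\Big)^{2q+2}.$$
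On the strip, $|\psi|\le e^{(2q+2)/\rho}=\mu^{-1/2}$. On $\mathbb R$ we have $|\psi^{(j)}(u)|\le C\rho^{-j}(1+|u|/\rho)^{-2q-2}$. Since $\mu\le\rho\le1$, (12) yields $W\le C\mu\rho^{2q-3}$. As $\beta<2q-3$, this is below $\underline\theta_k$ for large $k$.

*Case (b).* Let $\rho:=\mu^{1/(12J)}$. Let $I$ index the queries before output $k$ with $\theta_i<\varepsilon_k^{2/3}$ and $|u_i|\ge\rho$, so that $|I|\le J$. Put
$$\psi(u):=e^{-u^2}\prod_{i\in I}(1-u/u_i)^3 .$$
The product is a polynomial of degree at most $3J$, with coefficients bounded by $C\rho^{-3J}=C\mu^{-1/4}$. So $\mu\|\psi\|_\infty\le C\mu^{3/4}$, and (12) gives $W\le C\mu^{3/4}$ on $\mathbb R$. This settles the queries with $\theta_i\ge\varepsilon_k^{2/3}$.

For $i\in I$ we have $W(u_i)=0$. The remaining queries satisfy $|u_i|<\rho$. There $|\psi^{(j)}|\le C\rho^{-j}$, and so
$$W(u_i)\le C\mu\rho^{2q-3}=C\mu^{1+(2q-3)/(12J)}<\underline\theta_k .$$
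This proves (13).

For large $k$, the first $i_0$ answers are strictly admissible for $\tilde h$, because $\tilde h\to h$. The later answers up to output $k$ are exact for $h$, hence strictly admissible for $\tilde h$ by (13). Continue them with exact answers for $\tilde h$. The resulting run lies in $\mathcal S_0$, hence in $\mathcal T$, and has the same output $(x_k,\varepsilon_k)$. So both $x_h$ and $x_{\tilde h}$ are within $\varepsilon_k$ of $x_k$, contradicting (11). □

By i), the logarithmic factor in Corollary 6.3 ii) cannot be dropped, and its exponent must grow with the order of degeneracy. By ii), a method that keeps $J_k$ bounded in each run must lose a positive power of $\varepsilon_k$ in some run. This covers Corollary 6.3 i), where only the last two iterations contribute to $J_k$ for large $k$.

More precisely, tolerances of order $\varepsilon_k^{1+1/N}$ force $\limsup J_k\ge(2q-3)N/13$ in the run of Theorem 7.1. So the number of evaluations per iteration must grow with both $N$ and the degeneracy.

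## 8 The case of optimal control

For control problems, the assumptions on the run can be derived from the data. Let $X=Y\times U$ with separable Hilbert spaces $Y$ and $U$, let $\alpha>0$, and consider
$$f(y,u)=g(y)+\tfrac\alpha2\|u\|^2,\qquad c(y,u)=A(y)-Bu .$$

**Theorem 8.1.** *Assume the following.*

- *The maps $g$ and $A$ are analytic, their second derivatives are Lipschitz on bounded sets, and $g$ is bounded below.*
- *The map $A:Y\to P^*$ and all derivatives $A'(y)$ are bijective. Both $A^{-1}$ and $y\mapsto A'(y)^{-1}$ are bounded on bounded sets.*
- *The operator $B:U\to P^*$ is linear and compact, and $c(x_0)=0$.*

*Then the conclusions of Theorem 6.2 and Corollary 6.3 hold for every run of Algorithms 1 and 2.*

*Proof.* On $\mathcal L$ the control is bounded, hence so are $A(y)$ and $y$. Also $\|c'(x)^-\|\le\|A'(y)^{-1}\|$. Thus (G) holds. By Theorem 5.1 the restart points exist and have bounded primal parts.

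Suppose there are infinitely many, $w_\ell=(y_\ell,u_\ell,p_\ell)$. Then $L'(w_\ell)\to0$. Every subsequence has a further subsequence along which $Bu_\ell$ converges. Along it, $A(y_\ell)$ converges. By the inverse function theorem $A^{-1}$ is continuous, so $y_\ell$ converges. With the Riesz map $M_u$ of $U$, the relations
$$A'(y_\ell)^*p_\ell+g'(y_\ell)\to0,\qquad \alpha M_uu_\ell-B^*p_\ell\to0$$
show that $p_\ell$ and $u_\ell$ converge, too. Hence the restart points are relatively compact.

Finally,
$$L''=\begin{pmatrix}L_{yy}&0&A'(y)^*\\0&\alpha M_u&-B^*\\A'(y)&-B&0\end{pmatrix}$$
becomes invertible when the compact blocks $B$ and $B^*$ are deleted. So it is Fredholm, and (A) holds at every stationary point. □

**A nonlinear heat equation.** Take the problem of [15, Sec. 8.1] on the unit square, with homogeneous Dirichlet conditions. Its state operator is
$$A(y)=-\Delta k(y),\qquad k(y)=\tfrac13c_1y^3+c_2y,\qquad c_1,c_2>0,$$
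and $g$ is a quadratic tracking term. Instead of the $H^1$ norm used there, choose $Y=H^{5/4}\cap H_0^1$, $P^*=H^{-3/4}$ and $U=L^2$.

By interpolation, $-\Delta:Y\to P^*$ is an isomorphism, and the embedding $B$ is compact. The space $H^{5/4}$ is a Banach algebra, on which smooth superposition operators are bounded on bounded sets [18, Chs. 4, 5]. So $A$ is a continuous polynomial. Superposition with $k^{-1}$ and $1/k'$ gives the required bounds on the inverses. Theorem 8.1 therefore applies with $x_0=0$, for every target in $L^2$ and every $\alpha>0$.

**A degenerate problem.** On the same domain let $Y=P=H_0^1$, $U=L^2$, and $A=-\Delta$ with first eigenvalue $\lambda_1$. Let $B$ be the embedding and
$$g(y)=\int\big(\tfrac14y^4-\tfrac12\alpha\lambda_1^2y^2\big)\,dx .$$
The reduced functional is strictly convex with minimizer $0$. Along the first eigenfunction it grows only to fourth order, so SSC and quadratic growth both fail. Theorem 8.1 applies from every feasible initial guess.

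## 9 Conclusion

For analytic problems with Fredholm Hessian, under a compactness assumption, composite steps can be organized to converge R-quadratically without SSC and without exact solves. Asymptotically, their tolerances need to be smaller than the attained error only by an arbitrarily small power or, with more steps, by a logarithmic factor. Losses of these two types cannot be avoided by deterministic methods. For the control problems of Section 8, the compactness and Fredholm properties follow from the structure of the state equation.

The enumeration of anchors and exponents and the continuation at restarts were chosen to keep the proofs short. We have no bound on the number or cost of restarts, and the method has not been tested numerically. The best exponent of the logarithm for a given singularity also remains open.
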